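# The Riemannian Newton Equation at a Random Symmetric Nonnegative Matrix: Gauss Nodes and an Asymptotically Exact Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian Newton methods for the symmetric nonnegative inverse eigenvalue problem lead to a linear operator that is a Hadamard multiplier plus a squared commutator. Zhao, Yao, Bai and Jin preconditioned it by replacing the multiplier with its largest entry. We determine all eigenvalues of this operator, up to a factor $1+o(1)$, at a solution which is a random matrix of order $n\to\infty$. The entries are independent up to symmetry, with a fixed nonconstant law off the diagonal and a fixed law on it, both with an exponential moment.

With probability tending to one, the smallest eigenvalue is $4\min\{\mu_0,x_-\}+o(1)$. Here $\mu_0$ is the diagonal mean and $x_-$ is the smaller node of the two-point Gauss rule of the off-diagonal law. If all entries are Bernoulli($p$), the smallest eigenvalue is $(8+o(1))/n$ for every fixed $p\in(0,1)$. When $\mu_0>0$, we deduce the surjectivity condition used for quadratic convergence and the asymptotic condition number for the existing preconditioner. We also obtain a preconditioner of the same leading cost for which the condition number tends to one. These results concern the random solution itself, and not other solutions to which an iteration may converge.

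**Keywords.** Symmetric nonnegative inverse eigenvalue problem, preconditioner, Wigner matrix, Gauss quadrature, strong spectral property.

**AMS subject classifications.** 15A18, 60B20, 65F08, 65F18.

## 1 Introduction

The symmetric nonnegative inverse eigenvalue problem (SNIEP) asks for a symmetric matrix with nonnegative entries and given eigenvalues $\lambda_1,\dots,\lambda_n$. Its existence theory is surveyed in [12]. Numerical approaches include isospectral flows [5], alternating projections [14] and Riemannian Newton methods [17, 18].

Most of the work in a Newton method goes into a linear equation with $n(n+1)/2$ unknowns. In [18], Zhao, Yao, Bai and Jin gave a preconditioner for this equation and tested it on spectra of random nonnegative matrices. It reduced the reported conjugate gradient (CG) counts from as many as several hundred to about five. In one test the preconditioned condition number was $4.07$. They proved no bound for this number, and their convergence rate assumes a surjectivity condition. This suggests the following problem.

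**Problem.** *Suppose that the prescribed spectrum is that of a random symmetric nonnegative matrix $A$. Find the spectrum of the Newton operator at the solution $A$, with and without preconditioning.*

The natural guess is that Hadamard multiplication by $A$ may be replaced by multiplication by the mean entry. Such averaging is classical in preconditioning, for instance in T. Chan's construction [4]. It is also in the spirit of quantum unique ergodicity and eigenstate thermalization for Wigner matrices [2, 6]. Those theorems concern deterministic observables on $\mathbb R^n$, whereas our multiplier acts on matrices and is built from the random matrix itself. Regularized squared commutators of Wigner matrices, without a multiplier, occur in graph matching [8]. We know of no earlier solution of the problem above.

In this paper we treat matrices whose entries are independent up to symmetry and have fixed laws with exponential moments (Assumption 3.1). We show that the guess is correct on the orthogonal complement of three matrices: the identity, the Perron projection and $A$. On the span of these three it fails, and the nodes of a Gauss quadrature rule appear in place of the mean. Theorem 4.4 makes this precise.

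If the diagonal is not identically zero, there are three consequences at the solution $A$.

- The surjectivity condition holds, even if most entries of $A$ vanish (Theorem 4.5).
- The condition number for the preconditioner of [18] has an explicit asymptotic formula (Theorem 4.7). It grows like $2.85\sqrt{\log n}$ for the full-rank random test matrices of [18], and like $n/2$ for Bernoulli matrices.
- A different shift and a correction of rank three bring the condition number to $1+o(1)$.

The condition number results also cover the starting point used in [18] for those test matrices. As a by-product, the adjacency matrix of almost every graph has the strong spectral property of Barrett et al. [1].

The proof relies mainly on two papers. In [11], Huang and Tropp proved matrix concentration inequalities on the special orthogonal group, which we use for a Gaussian model. In [3], Brailovskaya and van Handel proved universality for the spectrum of a sum of small independent matrices. The summands of our multiplier are not small. We therefore round the multiplier randomly to two values and condition on the result, after which their theorem applies.

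The following notation is used. The space of real symmetric matrices of order $n$ is $\mathbb S^n$, the Hadamard product is $\odot$, and $[Y,Z]=YZ-ZY$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, and $\|\cdot\|_2$ for operator norms. The operator $Z\mapsto\langle Y',Z\rangle Y$ is denoted by $Y\otimes Y'$. For an operator with positive eigenvalues, $\kappa$ is the ratio of the largest to the smallest. Let $\mathbf e_i$ be the coordinate vectors and $\mathbf 1$ the vector of ones, and put
$$
\mathbf e=\mathbf 1/\sqrt n,\qquad \Pi=I-\mathbf e\mathbf e^T,\qquad E_{ij}=\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T,\qquad L=\log^2n .
$$
An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le n^t\zeta$ w.o.p. for every $t>0$. When such a bound is asserted for all test matrices, the event does not depend on the test matrix. Constants $c,C>0$ are independent of $n$, and $n$ is always large.

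Section 2 restates the problem in terms of quadratic forms. Section 3 contains the main probabilistic estimate, and Section 4 applies it to the SNIEP. Examples and concluding remarks follow in Sections 5 and 6.

## 2 Reformulation

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. In [18] the SNIEP is written as
$$
\Phi(S,Q):=S\odot S-Q\Lambda Q^T=0,\qquad S\in\mathbb S^n,\quad Q^TQ=I .
$$
Put $A=S\odot S$ and $B=Q\Lambda Q^T$, so that $B=A$ at a solution. The Newton step requires the inverse of $H=\mathrm D\Phi\circ(\mathrm D\Phi)^*+\sigma\,\mathrm{id}$ on $\mathbb S^n$, where $\sigma\ge0$ is a regularization parameter. By [18, Section 4.3],
$$
H[Z]=4A\odot Z+[B,[B,Z]]+\sigma Z. \tag{2.1}
$$
The differential $\mathrm D\Phi$ is surjective exactly when $H$ is positive definite for $\sigma=0$. For $s>0$ define
$$
M_s[Z]=sZ+[B,[B,Z]]+\sigma Z. \tag{2.2}
$$
The preconditioner of [18] is $M_s$ with $s=4a_{\max}$, where $a_{\max}=\max_{i,j}A_{ij}$.

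With $(Y,Z)_A:=\sum_{i,j}A_{ij}Y_{ij}Z_{ij}$, we have
$$
\langle Z,H[Z]\rangle=4(Z,Z)_A+\|[B,Z]\|^2+\sigma\|Z\|^2 .
$$
The commutator term is common to $H$ and $M_s$. Our task is therefore to evaluate $(Z,Z)_A$ uniformly over the matrices $Z$ whose commutator is small.

## 3 Hadamard multipliers on almost commuting matrices

In this section we carry out that evaluation, first in a Gaussian model and then in general.

### 3.1 Problem statement

The following assumption is in force from now on.

**Assumption 3.1.** *The entries $A_{ij}$, $i\le j$, of $A\in\mathbb S^n$ are independent. They are distributed as $a$ for $i<j$ and as $a_0$ for $i=j$. The random variables $a,a_0\ge0$ do not depend on $n$, the variable $a$ is not constant, and $\mathbb E\exp(ta)+\mathbb E\exp(ta_0)<\infty$ for some $t>0$.*

Set
$$
\mu=\mathbb Ea,\qquad \mu_0=\mathbb Ea_0,\qquad \tau^2=\operatorname{Var}a,\qquad w=(a-\mu)/\tau,\qquad \gamma=\mathbb Ew^3 .
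$$
The Jacobi matrix of order two of the law of $a$, and its eigenvalues, are
$$
\mathsf J=\begin{pmatrix}\mu&\tau\\ \tau&\mu+\tau\gamma\end{pmatrix},\qquad
x_\pm=\mu+\tau\Big(\frac\gamma2\pm\sqrt{1+\frac{\gamma^2}4}\Big). \tag{3.1}
$$
Thus $x_-<\mu<x_+$ are the nodes of the two-point Gauss rule [9]. The quadratic form of $\mathsf J$ at $(\alpha,\beta)$ equals $\mathbb E[a(\alpha+\beta w)^2]$. Hence $x_-\ge0$, with equality exactly when $a$ takes only one nonzero value.

Let $W$ have zero diagonal and off-diagonal entries $(A_{ij}-\mu)/\tau$. Then
$$
A=\mu\mathbf 1\mathbf 1^T+\widetilde A,\qquad \widetilde A=\tau W+D_0,\qquad D_0=\operatorname{diag}(A_{ii}-\mu).
$$
Define $V_0=I/\sqrt n$, $V_1=\mathbf e\mathbf e^T$, $V_2=W/n$ and
$$
\mathcal T=\mu\,\mathrm{id}+(\mu_0-\mu)V_0\otimes V_0+\tau(V_1\otimes V_2+V_2\otimes V_1)+\tau\gamma\,V_2\otimes V_2 . \tag{3.2}
$$
We shall prove that, if $Z$ almost commutes with $A$, then $(Z,Z)_A$ is close to $\langle Z,\mathcal TZ\rangle$ and the quantity
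$$
\operatorname{dev}(Z)^2:=\sum_i\Big(Z_{ii}-\frac{\operatorname{tr}Z}{n}\Big)^2=\sum_iZ_{ii}^2-\frac{(\operatorname{tr}Z)^2}{n}
$$
is small. We use five known results.

**(T1) Rigidity** [7, Theorem 2.2]. Let $X\in\mathbb S^n$ have independent centered entries on and above the diagonal. Suppose that their variances lie in $[c/n,C/n]$ and sum to one in each row, and that the variables $\sqrt nX_{ij}$ have uniformly subexponential tails. Then all ordered eigenvalues of $X$ are within $O_\prec(n^{-2/3})$ of the corresponding quantiles of the semicircle law on $[-2,2]$. The empirical and semicircle distribution functions differ uniformly by $O_\prec(n^{-1})$.

**(T2) Linear and quadratic forms** [16]. Let the vector $y$ have independent standardized entries, with uniformly bounded moments of each order. For fixed $z$, $Y$ and $m$, the $L^m$ norms of $z^Ty$ and $y^TYy-\operatorname{tr}Y$ are at most $C_m\|z\|$ and $C_m\|Y\|$, respectively. The second bound also holds for $y=\sqrt n\,u$ with $u$ uniform on the unit sphere. This follows by applying the Gaussian case to the traceless part of $Y$.

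**(T3) Concentration on $SO(n)$** [11, Theorem 1.1 and Example 2.11]. Let $U$ be Haar distributed on $SO(n)$, and let $F$ be a smooth function whose values are self-adjoint matrices of order $k$. Put $\Gamma=\sum_\Omega(\partial_\Omega F)^2$, where $\Omega$ runs over an orthonormal basis of the skew-symmetric matrices and $\partial_\Omega$ is the derivative along $\exp(t\Omega)U$. For every integer $m\ge1$,
$$
\mathbb E\|F-\mathbb EF\|_2^{2m}\le C_m\,k\,n^{-m}\,\mathbb E\|\Gamma\|_2^m .
$$

**(T4) Matrix Hoeffding inequality** [15, Theorem 1.3]. Let $Y_i$ be independent centered self-adjoint matrices of order $k$, with $Y_i^2\preceq R_i^2$ for fixed self-adjoint $R_i$. Then
$$
\mathbb P\Big(\Big\|\sum Y_i\Big\|_2\ge t\Big)\le2k\exp\Big(-\frac{t^2}{8\|\sum R_i^2\|_2}\Big).
$$

**(T5) Spectrum universality** [3, Section 2.2.1]. Let $Y=Y_0+\sum_{i\ge1}Y_i$ be self-adjoint of order $k$, with $Y_0$ fixed and the other $Y_i$ independent, centered and self-adjoint. Suppose that, for $i\ge1$,
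$$
\|Y_i\|_2\le b_1,\qquad \Big\|\sum\mathbb EY_i^2\Big\|_2\le b_2^2,\qquad \sup_{\|y\|=\|z\|=1}\sum\mathbb E|\langle y,Y_iz\rangle|^2\le b_3^2 .
$$
Let $Y'$ be Gaussian with the same mean and covariance, coupled to $Y$ in any way. With probability at least $1-k\exp(-t)$, the Hausdorff distance between the spectra of $Y$ and $Y'$ is at most
$$
C\big(b_3t^{1/2}+b_1^{1/3}b_2^{2/3}t^{2/3}+b_1t\big),
$$
where $C$ is universal.

Apply (T1) after adding an independent Gaussian diagonal to $W$. Together with (T2) and the tail assumption, this gives w.o.p.
$$
\begin{gathered}
a_{\max}\le L,\qquad \|D_0\|_2\le L,\qquad \|W\|_2+\|\widetilde A\|_2\le C\sqrt n,\\
\mathbf 1^TW\mathbf 1\prec n,\qquad \|W\|^2=n^2+O_\prec(n),\qquad \operatorname{tr}A=\mu_0n+O_\prec(\sqrt n).
\end{gathered}\tag{3.3}
$$

### 3.2 The Gaussian model

We begin with a deterministic lemma. Given $X\in\mathbb S^n$ and a width $\epsilon>0$, let $P_k$ be the spectral projection of $X$ for $[k\epsilon,(k+1)\epsilon)$, and set
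$$
\mathcal PY=\sum_{|k-l|\le1}P_kYP_l,\qquad \theta(y)=\max_k\|P_ky\|^2 .
$$
Then $\mathcal P$ is an orthogonal projection on $\mathbb R^{n\times n}$ that commutes with transposition.

**Lemma 3.2.** *For all $Y\in\mathbb R^{n\times n}$ and $y,z\in\mathbb R^n$,*
$$
\|Y-\mathcal PY\|\le\epsilon^{-1}\|[X,Y]\|,\qquad
\|\mathcal P(yz^T)\|^2\le3\theta(y)\|z\|^2,\qquad
\|(\mathcal PY)y\|^2\le3\theta(y)\|Y\|^2 .
$$

*Proof.* In an eigenbasis of $X$, the projection $\mathcal P$ deletes only entries whose two eigenvalues differ by at least $\epsilon$. This proves the first bound. The second follows from
$$
\|\mathcal P(yz^T)\|^2=\sum_{|k-l|\le1}\|P_ky\|^2\|P_lz\|^2 .
$$
The third follows from the second, since $z^T(\mathcal PY)y=\langle Y,\mathcal P(zy^T)\rangle$. ∎

We next choose a Gaussian model that matches three mixed moments of the given one. Let
$$
\psi(t)=t\,1_{\{|t|\le L/2\}}-\mathbb E\big[w1_{\{|w|\le L/2\}}\big],\qquad
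\alpha_n=\mathbb E[\psi(w)w],\qquad \gamma_n=\mathbb E[\psi(w)w^2].
$$
Then $|\psi|\le L$, $\alpha_n=1+O(n^{-1})$ and $\gamma_n=\gamma+O(n^{-1})$. Put
$$
\phi(t)=\alpha_n\exp(\tfrac12)\sin t+\gamma_n\big(1-\exp(\tfrac12)\cos t\big).
$$
This function and its derivatives are bounded uniformly in $n$. For a standard normal variable $g$,
$$
\mathbb E[\phi(g)g^k]=\mathbb E[\psi(w)w^k]\quad(k=0,1,2),\qquad \mathbb E\phi(g)=0,\qquad \mathbb E\phi''(g)=\gamma_n. \tag{3.4}
$$
For $X\in\mathbb S^n$, let $\phi[X]$ have zero diagonal and off-diagonal entries $\phi(\sqrt nX_{ij})$. Fix $\rho\in\{0,1\}$ and define on $\mathbb S^n$
$$
\mathcal G_XZ=(\phi[X]+\rho I)\odot Z-\frac\gamma n\langle X,Z\rangle X-\frac\rho n(\operatorname{tr}Z)I .
$$

From now on $\epsilon=n^{-1/100}$. Call $X_0\in\mathbb S^n$ *regular* if
$$
\|X_0\|_2\le3,\qquad |\operatorname{tr}X_0|\le\sqrt n,\qquad \big|\|X_0\|^2-n\big|\le\sqrt n,
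$$
and every interval of length $\epsilon$ contains at most $\epsilon n$ of its eigenvalues. The next lemma computes an average over rotations.

**Lemma 3.3.** *Let $X_0$ be regular, let $U$ be Haar distributed on $SO(n)$, and let $X=UX_0U^T$. For each fixed $Y\in\mathbb S^n$,*
$$
\big|\mathbb E\langle UYU^T,\mathcal G_X(UYU^T)\rangle\big|\le Cn^{-1/2}\|Y\|^2 .
$$

*Proof.* Let $\|Y\|=1$ and let $u,u'$ be the first two rows of $U$, written as columns. Put $\xi=\sqrt n\,u^TX_0u'$ and $\eta=n\,u^TYu'$. The expectation to be estimated is
$$
\Big(1-\frac1n\Big)\mathbb E[\phi(\xi)\eta^2]-\frac\gamma n\langle X_0,Y\rangle^2+\rho\,n\operatorname{Var}(u^TYu).
$$
The last term is $O(n^{-1})$ by (T2).

Take $r\ge0$, independent of $U$, such that $nr^2$ is chi-square with $n-1$ degrees of freedom. Given $u$, the vector $\sqrt n\,ru'$ is standard Gaussian in $u^\perp$. Hence $(r\xi,r\eta)$ is conditionally centered Gaussian, with covariances
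$$
\begin{gathered}
c_{11}=u^TX_0^2u-(u^TX_0u)^2,\qquad c_{22}\le n\,u^TY^2u,\\
c_{12}=\sqrt n\,\big(u^TX_0Yu-(u^TX_0u)(u^TYu)\big).
\end{gathered}
$$
We have $\|X_0^2\|\le9\sqrt n$, $\|X_0Y\|\le3$ and $\|Y^2\|\le1$. By (T2) and regularity, the following hold in every fixed $L^m$:
$$
c_{11}=1+O(n^{-1/2}),\qquad c_{22}=O(1),\qquad c_{12}=n^{-1/2}\langle X_0,Y\rangle+O(n^{-1/2}).
$$
Two Gaussian integrations by parts give
$$
\mathbb E[\phi(r\xi)(r\eta)^2\mid u]=c_{22}\,\mathbb E_g\phi(\sqrt{c_{11}}\,g)+c_{12}^2\,\mathbb E_g\phi''(\sqrt{c_{11}}\,g).
$$
By (3.4), the mean of the right side is $\gamma n^{-1}\langle X_0,Y\rangle^2+O(n^{-1/2})$.

Finally, $r=1+O(n^{-1/2})$ in every $L^m$. The moments of $\xi$ and $\eta$ are bounded, because those of $r\xi$ and $r\eta$ are and $r$ is independent of $U$. Thus removing $r$ changes the mean by $O(n^{-1/2})$. ∎

Now let $X$ be drawn from the Gaussian orthogonal ensemble, with variance $1/n$ off the diagonal and $2/n$ on it. On the range of $\mathcal P$, the preceding average controls the operator norm.

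**Lemma 3.4.** *We have $\theta:=\max_i\theta(\mathbf e_i)\le2\epsilon$ w.o.p., and $\|\mathcal P\mathcal G_X\mathcal P\|_2\prec\sqrt\epsilon$ on $\mathbb S^n$.*

*Proof.* Write $X=UX_0U^T$, with $X_0$ from the same ensemble and $U$ an independent Haar matrix. By (T1) and (T2), $X_0$ is regular w.o.p. We condition on a regular $X_0$. Each nonzero $P_k$ has rank at most $\epsilon n$, so (T2) gives $\theta\le\epsilon+O_\prec(n^{-1/2})$.

Let $\mathcal UY=UYU^T$, let $\mathcal P_0$ be the projection associated with $X_0$, and put
$$
F(U)=\mathcal U^{-1}\mathcal P\mathcal G_X\mathcal P\,\mathcal U=\mathcal P_0\,\mathcal U^{-1}\mathcal G_X\,\mathcal U\mathcal P_0 .
$$
Lemma 3.3 gives $\|\mathbb EF\|_2\le Cn^{-1/2}$. The two rank-one terms of $\mathcal G_X$ contribute constants to $F$. With $D=\phi[X]+\rho I$ and $Z=\mathcal P\mathcal UY$, differentiation therefore yields
$$
\mathcal U(\partial_\Omega F)Y=\mathcal P(D_\Omega\odot Z)+\mathcal P(D\odot[\Omega,Z])-\mathcal P[\Omega,D\odot Z], \tag{3.5}
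$$
where $D_\Omega=\sqrt n\,\phi'[X]\odot[\Omega,X]$. Each term is linear in $\Omega$. Its sum of squared norms can only increase if we let $\Omega$ run over the basis $\mathbf e_i\mathbf e_j^T$ of all matrices.

The map $\Omega\mapsto D_\Omega$ has operator norm at most $C\sqrt n$. By Lemma 3.2, the first term of (3.5) thus contributes at most
$$
Cn\sum_{i,j}Z_{ij}^2\|\mathcal P(\mathbf e_i\mathbf e_j^T)\|^2\le Cn\theta\|Z\|^2 .
$$
For $\Omega=\mathbf e_i\mathbf e_j^T$, the matrices $D\odot(\Omega Z)$ and $\Omega(D\odot Z)$ are supported in row $i$ and have norm at most $C\|Z\mathbf e_j\|$. The matrices $D\odot(Z\Omega)$ and $(D\odot Z)\Omega$ are supported in column $j$ and have norm at most $C\|Z\mathbf e_i\|$. By Lemma 3.2, the other two terms also contribute at most $Cn\theta\|Z\|^2$.

Hence $\|\Gamma\|_2\le Cn\theta$. Since $\theta\le1$ always, (T3) gives $\mathbb E\|F-\mathbb EF\|_2^{2m}\le C_mn^2\epsilon^m$ for every $m$. Markov's inequality completes the proof. ∎

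We now introduce the quantity that will be compared between the two models. Let $\mathbb S_0=\{Z\in\mathbb S^n:Z\mathbf e=0\}$, let $N=n^{1/10}$, and fix a sign $\varsigma=\pm1$. For symmetric $D,Y$ with zero diagonal and $k>0$, define
$$
\begin{aligned}
f(D,Y;Z)&=\sum_{i,j}D_{ij}Z_{ij}^2-\frac{\gamma}{n^2}\langle Y,Z\rangle^2+\rho\operatorname{dev}(Z)^2,\\
\Theta_k(D,Y)&=\max_{Z\in\mathbb S_0,\ \|Z\|=1}\Big\{\varsigma f(D,Y;Z)-\frac kn\|\Pi[Y,Z]\Pi\|^2\Big\}.
\end{aligned}
$$
Let $G$ be the off-diagonal part of $\sqrt nX$. Given $X$, let $\Sigma$ be symmetric with zero diagonal, with independent entries $\Sigma_{ij}\in\{-L,L\}$, $i<j$, of conditional mean $\phi(G_{ij})$.

**Lemma 3.5.** *W.o.p., $\Theta_N(\Sigma,G)\le n^{-1/250}$.*

*Proof.* On $\mathbb S^n$, the compression by $\mathcal P$ of the multiplier $\Sigma-\phi[X]$ is
$$
\sum_{i<j}\big(\Sigma_{ij}-\phi(G_{ij})\big)\mathcal R_{ij},\qquad \mathcal R_{ij}=\tfrac12(\mathcal PE_{ij})\otimes(\mathcal PE_{ij}).
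$$
Here $\sum\mathcal R_{ij}\preceq\mathrm{id}$, and $\|\mathcal R_{ij}\|_2\le6\theta$ by Lemma 3.2. Thus $\sum\mathcal R_{ij}^2\preceq6\theta\,\mathrm{id}$. By (T4), applied conditionally on $X$, the compression has norm $O_\prec(\sqrt\epsilon)$.

The matrix $\sqrt nX-G$ is diagonal with entries $O_\prec(1)$, so
$$
\|n^{-2}G\otimes G-n^{-1}X\otimes X\|_2\prec n^{-1/2}.
$$
Lemma 3.4 now gives $f(\Sigma,G;\mathcal PZ)\prec\sqrt\epsilon$ for all unit $Z$. The quadratic form $f(\Sigma,G;\cdot)$ has norm $O_\prec(1)$. By Lemma 3.2,
$$
f(\Sigma,G;Z)\prec\sqrt\epsilon+\epsilon^{-1}\|[X,Z]\| . \tag{3.6}
$$

Let $Z\in\mathbb S_0$ have norm one. Put $X'=\Pi X\Pi$, $\mathbf b=\Pi X\mathbf e$ and $\beta=\|[X',Z]\|$. Then
$$
[X,Z]=[X',Z]+\mathbf e(Z\mathbf b)^T-(Z\mathbf b)\mathbf e^T .
$$
By orthogonal invariance, $\mathbf b$ is centered Gaussian with covariance $\Pi/n$ and is independent of $X'$. By (T1) and interlacing, w.o.p. each interval of length $\epsilon^3$ contains at most $\epsilon^3n$ eigenvalues of $X'$. The corresponding spectral components of $\mathbf b$ thus have squared norm $O_\prec(\epsilon^3)$.

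Lemma 3.2 for $X'$ with width $\epsilon^3$ gives $\|Z\mathbf b\|\prec\epsilon^{3/2}+\epsilon^{-3}\beta$. Substituting in (3.6),
$$
f(\Sigma,G;Z)\prec\sqrt\epsilon+\epsilon^{-4}\beta\le2\sqrt\epsilon+\epsilon^{-17/2}\beta^2 .
$$
Moreover, $\beta^2\le2n^{-1}\|\Pi[G,Z]\Pi\|^2+O_\prec(n^{-1})$. The claim follows because $\sqrt\epsilon=n^{-1/200}$ and $\epsilon^{-17/2}=n^{0.085}$. ∎

### 3.3 Comparison analysis

Round the original model in the same way: given $W$, choose independent entries $\Sigma_{ij}\in\{-L,L\}$ of conditional mean $\psi(W_{ij})$. In both models, the entries of $\Sigma$ above the diagonal are independent and uniform on $\{-L,L\}$. We couple the models so that $\Sigma$ is common to them.

Given $\Sigma$, the $W_{ij}$, $i<j$, are independent, with densities $1+\Sigma_{ij}\psi/L^2\le2$ relative to the law of $w$. The $G_{ij}$ are independent, with densities $1+\Sigma_{ij}\phi/L^2\le2$ relative to the law of $g$. By (3.4), *the variables $W_{ij}$ and $G_{ij}$ have the same conditional mean and variance*. These are $o(1)$ and $1+o(1)$, respectively. This allows us to transfer Lemma 3.5.

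**Lemma 3.6.** *W.o.p., $\Theta_{2N}(\Sigma,W)\le2n^{-1/250}$.*

*Proof.* Condition on $\Sigma$. Let $\mathcal D$ be the self-adjoint operator on $\mathbb S_0$ with quadratic form $\varsigma f(\Sigma,0;\cdot)$. Choose $\varsigma'=\pm1$ with $\varsigma\gamma=\varsigma'|\gamma|$, and put
$$
\mathcal B_YZ=n^{-1/2}\Pi[Y,Z]\Pi,\qquad \ell_YZ=|\gamma|^{1/2}n^{-1}\langle Y,Z\rangle .
$$
Then $\Theta_k(\Sigma,Y)$ is the largest eigenvalue of $\mathcal D-k\mathcal B_Y^*\mathcal B_Y-\varsigma'\ell_Y^*\ell_Y$. Following the linearization idea of [10], consider on $\mathbb S_0\oplus\mathbb R^{n\times n}\oplus\mathbb R$ the operator
$$
\mathcal L_z(Y)=\begin{pmatrix}\mathcal D-z&\mathcal B_Y^*&\ell_Y^*\\ \mathcal B_Y&(2N)^{-1}&0\\ \ell_Y&0&\varsigma'\end{pmatrix}.
$$
Let $|\zeta|<(2N)^{-1}$. By taking a Schur complement, $\zeta$ is an eigenvalue of $\mathcal L_z(Y)$ exactly when $z+\zeta$ is an eigenvalue of
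$$
\mathcal D-\big((2N)^{-1}-\zeta\big)^{-1}\mathcal B_Y^*\mathcal B_Y-(\varsigma'-\zeta)^{-1}\ell_Y^*\ell_Y . \tag{3.7}
$$

Write $\mathcal L_z(Y)=\mathcal L_z(0)+\sum_{i<j}Y_{ij}\mathcal K_{ij}$. Clearly $\|\mathcal K_{ij}\|_2\le Cn^{-1/2}$. Since $\sum_{i<j}E_{ij}^2=(n-1)I$, we have for $R\in\mathbb R^{n\times n}$ and $Z\in\mathbb S^n$
$$
\begin{gathered}
\sum_{i<j}\|[E_{ij},R]\|^2\le4n\|R\|^2,\qquad \sum_{i<j}\langle E_{ij},R\rangle^2\le2\|R\|^2,\qquad \sum_{i<j}\|E_{ij}\|^2\le n^2,\\
\sum_{i<j}\langle R,[E_{ij},Z]\rangle^2=\sum_{i<j}\langle E_{ij},[R,Z]\rangle^2\le8\|R\|^2\|Z\|^2 .
\end{gathered}
$$
These bounds give $\|\sum\mathcal K_{ij}^2\|_2\le C$, and $\sum|\langle y,\mathcal K_{ij}y'\rangle|^2\le C/n$ for unit vectors $y,y'$.

Set to zero those entries of $W$ and $G$ that exceed $L$ in modulus. W.o.p. this changes nothing. It alters the conditional means and standard deviations by $O(n^{-10})$. Apply (T5) to each truncated model, with
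$$
b_1=CLn^{-1/2},\qquad b_2=C,\qquad b_3=Cn^{-1/2},\qquad t=L .
$$
The resulting distance is $O(Ln^{-1/6})$. If the two Gaussian comparison matrices are built from the same standard normal variables, they differ in norm by at most $n^{-1}$ w.o.p.

Consequently, w.o.p., the spectra of $\mathcal L_z(W)$ and $\mathcal L_z(G)$ have Hausdorff distance at most $n^{-1/7}$ for all $z\in n^{-1}\mathbb Z\cap[0,n]$. This estimate is uniform in $\Sigma$, so we can remove the conditioning.

Let $z_*=\Theta_{2N}(\Sigma,W)$. We may assume $z_*\ge0$. Also,
$$
z_*\le L+1+|\gamma|\,\|W\|^2/n^2, \tag{3.8}
$$
so $z_*\le n$ w.o.p. By (3.7), $\mathcal L_{z_*}(W)$ is singular. For a grid point $z$ within $n^{-1}$ of $z_*$, the operator $\mathcal L_z(G)$ therefore has an eigenvalue $\zeta$ with
$$
|\zeta|\le2n^{-1/7}<(2N)^{-1}.
$$
In (3.7) we then have $((2N)^{-1}-\zeta)^{-1}\ge N$ and $(\varsigma'-\zeta)^{-1}=\varsigma'+O(|\zeta|)$. Since $\|\ell_G\|_2\le C$ w.o.p., it follows that $z+\zeta\le\Theta_N(\Sigma,G)+Cn^{-1/7}$. Now apply Lemma 3.5. ∎

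The rounding can be removed by convexity.

**Lemma 3.7.** *W.o.p., every $Z\in\mathbb S_0$ satisfies*
$$
\Big|\sum_{i,j}W_{ij}Z_{ij}^2-\gamma\langle V_2,Z\rangle^2\Big|+\operatorname{dev}(Z)^2\le n^{-1/300}\|Z\|^2+6n^{-9/10}\|\Pi[W,Z]\Pi\|^2 . \tag{3.9}
$$

*Proof.* Let $\Psi=\mathbb E[\Sigma\mid W]$. For $m\ge1$, the function $D\mapsto(\Theta_{2N}(D,W)_+)^m$ is convex. Jensen's inequality and Lemma 3.6 give
$$
\mathbb E\big(\Theta_{2N}(\Psi,W)_+\big)^m\le\mathbb E\big(\Theta_{2N}(\Sigma,W)_+\big)^m\le C_mn^{-m/250}.
$$
Here (3.8) and the Cauchy–Schwarz inequality control the exceptional event.

W.o.p., all entries of $\Psi-W$ are at most $n^{-1}$ in modulus. Hence $\Theta_{2N}(W,W)_+\prec n^{-1/250}$, for both signs $\varsigma$ and both values of $\rho$. If $f_\rho$ denotes $f(W,W;Z)$, the left side of (3.9) is $|f_0|+f_1-f_0$, and the claim follows. ∎

We can now prove the main estimate of this section.

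**Theorem 3.8.** *Suppose Assumption 3.1 holds, and let $\delta_n=n^{-1/700}$. W.o.p., every $Z\in\mathbb S^n$ satisfies*
$$
\big|(Z,Z)_A-\langle Z,\mathcal TZ\rangle\big|+\operatorname{dev}(Z)^2\le\delta_n\|Z\|^2+n^{-1/2}\|[A,Z]\|^2 . \tag{3.10}
$$

*Proof.* Let $\|Z\|=1$ and $\beta=\|[A,Z]\|$. Write
$$
Z=\alpha V_1+Z'+\mathbf ez^T+z\mathbf e^T,\qquad Z'=\Pi Z\Pi,\qquad z=\Pi Z\mathbf e .
$$
Direct multiplication gives
$$
\begin{aligned}
\Pi[A,Z]\mathbf e&=-\mu nz+\Pi[\widetilde A,Z]\mathbf e,\\
\Pi[A,Z]\Pi&=\Pi[\widetilde A,Z']\Pi+\Pi\widetilde A\mathbf ez^T-z\mathbf e^T\widetilde A\Pi .
\end{aligned}
$$
By (3.3), the first identity yields $\|z\|\le C(n^{-1/2}+\beta/n)$. The second then yields $\|\Pi[W,Z']\Pi\|\le C(\beta+L)$. Thus the left side of (3.9) at $Z'$ is at most
$$
\mathcal E:=C\big(n^{-1/300}+n^{-9/10}\beta^2\big).
$$

The quadratic forms on the left of (3.10) have norm $O_\prec(1)$. Replacing $Z$ by $Y=\alpha V_1+Z'$ therefore changes them by $O_\prec(n^{-1/2}+\beta^2/n)$. We have $\operatorname{dev}(Y)^2=\operatorname{dev}(Z')^2\le\mathcal E$, and
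$$
(Y,Y)_A=\mu\|Y\|^2+\tau\sum_{i,j}W_{ij}Y_{ij}^2+\sum_i(A_{ii}-\mu)Y_{ii}^2 .
$$
Since $\langle V_1,V_2\rangle\prec n^{-1}$ and $\alpha=\langle V_1,Y\rangle$,
$$
\begin{aligned}
\sum W_{ij}Y_{ij}^2&=\alpha^2\langle V_1,V_2\rangle+2\alpha\langle V_2,Z'\rangle+\sum W_{ij}(Z'_{ij})^2\\
&=2\langle V_1,Y\rangle\langle V_2,Y\rangle+\gamma\langle V_2,Y\rangle^2+O_\prec(\mathcal E).
\end{aligned}
$$
Replacing each $Y_{ii}$ by $n^{-1}\operatorname{tr}Y$ and using (3.3), we get
$$
\sum_i(A_{ii}-\mu)Y_{ii}^2=(\mu_0-\mu)\langle V_0,Y\rangle^2+O_\prec(\sqrt{\mathcal E}).
$$
The main terms add up to $\langle Y,\mathcal TY\rangle$. As $\sqrt{\mathcal E}\le n^{-1/600}+n^{1/600}\mathcal E$, the total error is $O_\prec(n^{-1/600}+n^{-0.89}\beta^2)$. This proves (3.10). ∎

## 4 Application to the SNIEP

We now return to the operators (2.1) and (2.2). To include a starting point as well as a solution, we allow $B$ to differ from $A$.

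**Assumption 4.1.** *There is a constant $K$ such that, w.o.p., $AB=BA$ and*
$$
\|[A,Z]\|\le K\big(\|Z\|+\|[B,Z]\|\big)\qquad\text{for all }Z\in\mathbb S^n .
$$

This holds trivially for $B=A$. Another case is verified in Example 5.2.

### 4.1 Geometric properties

By (3.3), w.o.p. the largest eigenvalue of $A$ is $\lambda_1(A)=\mu n+O(\sqrt n)$, and all others are $O(\sqrt n)$. Let $v$ be the nonnegative unit Perron vector, and put
$$
d=\sqrt n\,v-\mathbf 1,\qquad \mathcal V=\operatorname{span}\{I,vv^T,A\}.
$$
Every member of $\mathcal V$ commutes with $A$ and, under Assumption 4.1, with $B$. The first lemma locates $v$ and $\mathcal V$.

**Lemma 4.2.** *W.o.p.,*
$$
\mathbf 1^Td=O(1),\qquad \max_i|d_i|\prec n^{-1/2},\qquad \|d\|^2=\tau^2/\mu^2+O_\prec(n^{-1/2}).
$$
*Moreover, $\mathcal V$ has an orthonormal basis $\widehat V_0=V_0,\widehat V_1,\widehat V_2$ with $\|\widehat V_k-V_k\|\prec n^{-1/2}$.*

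*Proof.* The identity $\lambda_1(A)\Pi v=\Pi\widetilde Av$ gives $\|v-\mathbf e\|=O(n^{-1/2})$, that is, $\|d\|=O(1)$. From $\|\mathbf 1+d\|^2=n$ we obtain $\mathbf 1^Td=-\|d\|^2/2$. Using the same identity again, together with (3.3),
$$
d=\frac{\Pi\widetilde A(\mathbf 1+d)}{\lambda_1(A)}+O(n^{-1/2})=\frac{\tau}{\mu n}W\mathbf 1+O_\prec(n^{-1/2})
$$
in Euclidean norm.

By (T2), each entry of $W\mathbf 1$ is $O_\prec(\sqrt n)$. Also, $\|W\mathbf 1\|^2$ is a quadratic form in the $W_{ij}$, $i<j$, whose nonzero eigenvalues are those of $(n-2)I+\mathbf 1\mathbf 1^T$. Thus $\|W\mathbf 1\|^2=n^2+O_\prec(n^{3/2})$. This proves the assertions on $d$.

The members $V_0$, $vv^T$ and $(A-\mu n\,vv^T)/(\tau n)$ of $\mathcal V$ are within $O_\prec(n^{-1/2})$ of $V_0,V_1,V_2$. By (3.3), their Gram matrix is $I_3+O_\prec(n^{-1/2})$. Gram–Schmidt orthogonalization gives the basis. ∎

Put $\|Z\|_+^2=\|Z\|^2+\|[A,Z]\|^2$. This is a Hilbert norm, so Theorem 3.8 and polarization give
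$$
|(Y,Z)_A-\langle Y,\mathcal TZ\rangle|\le\delta_n\|Y\|_+\|Z\|_+,\qquad \operatorname{dev}(Z)\le\sqrt{\delta_n}\,\|Z\|_+ . \tag{4.1}
$$
Replacing $V_k$ by $\widehat V_k$ in (3.2) changes $\mathcal T$ by $O_\prec(n^{-1/2})$. Hence, for $V\in\mathcal V$ and $Y\in\mathcal V^\perp$,
$$
\big|(Y,Y)_A-\mu\|Y\|^2\big|\le2\delta_n\|Y\|_+^2,\qquad |(V,Y)_A|\le2\delta_n\|V\|\,\|Y\|_+ . \tag{4.2}
$$
The matrix of $(\cdot,\cdot)_A$ in the basis $\widehat V_k$ is $(\mu_0)\oplus\mathsf J+O(\delta_n)$. Denote its eigenvalues by $\nu_1\le\nu_2\le\nu_3$. Up to ordering,
$$
(\nu_1,\nu_2,\nu_3)=(x_-,\mu_0,x_+)+O(\delta_n). \tag{4.3}
$$
When $x_-=0$, these estimates are too coarse. The next lemma supplies what is needed in all cases.

**Lemma 4.3.** *W.o.p., for all $V\in\mathcal V$ and $Y\in\mathcal V^\perp$,*
$$
|(V,Y)_A|\le n^{-1/1500}\,(V,V)_A^{1/2}\,\|Y\|_+ . \tag{4.4}
$$
*If $\mu_0>0$, then $\nu_1\ge c/n$ w.o.p. If $a$ and $a_0$ are both Bernoulli($p$), then $n\nu_1=2+O_\prec(n^{-1/2})$.*

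*Proof.* If $\mu_0=0$, then $A\odot I=0$. In that case neither side of (4.4) changes when a multiple of $I$ is added to $V$, and we discard that component. If $x_->0$, we then have $(V,V)_A\ge c\|V\|^2$, and the assertions follow from (4.2) and (4.3).

Suppose that $x_-=0$. Scaling $A$ affects the estimates below only through constants, so let $a$ be Bernoulli($p$). Then $\mu=p$ and $\tau^2=p(1-p)$. Choose a constant $t$ with $\mathbb E[a_0(1-a_0-t)]=0$, taking $t=0$ if $\mu_0=0$. Put
$$
Z_*=n\,vv^T-A-tI\in\mathcal V,\qquad \Delta=\operatorname{diag}(d),\qquad \chi=\mathbb E[a_0(1-a_0-t)^2].
$$
Since $A_{ij}^2=A_{ij}$ for $i\ne j$,
$$
A\odot Z_*=\Delta A+A\Delta+\Delta A\Delta+\operatorname{diag}\big(A_{ii}(1-A_{ii}-t)\big). \tag{4.5}
$$

We first compute the form on $\mathcal V$. All row sums of $A$ and of $A\odot A$ are $pn+O_\prec(\sqrt n)$. From (T2), Lemma 4.2, (4.5) and the choice of $t$,
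$$
(A,A)_A=pn^2+O_\prec(n),\qquad (I,A)_A\prec n,\qquad (Z_*,I)_A\prec\sqrt n,
$$
$$
(Z_*,A)_A=2d^T(A\odot A)\mathbf 1+O_\prec(n)=2pn\,\mathbf 1^Td+O_\prec(n)\prec n .
$$
Also $d^TAd=p(\mathbf 1^Td)^2+d^T\widetilde Ad=O(\sqrt n)$. Therefore
$$
\begin{aligned}
(Z_*,Z_*)_A&=\sum_{i,j}A_{ij}(d_i+d_j)^2+\chi n+O_\prec(\sqrt n)\\
&=2pn\|d\|^2+\chi n+O_\prec(\sqrt n)=\big(2(1-p)+\chi\big)n+O_\prec(\sqrt n).
\end{aligned}
$$
In the basis $I/\sqrt n,\ A/n,\ Z_*/\sqrt n$, the matrix of $(\cdot,\cdot)_A$ is thus
$$
\operatorname{diag}\big(\mu_0,\ p,\ 2(1-p)+\chi\big)+O_\prec(n^{-1/2}). \tag{4.6}
$$
To prove (4.4), it now suffices to show $(V,Y)_A\prec\sqrt{\delta_n}\,\|Y\|_+$ for each of these three basis matrices $V$. For the first two this follows from (4.2).

For the third, note that $Y\in\mathcal V^\perp$ means $\operatorname{tr}Y=v^TYv=\langle A,Y\rangle=0$. Write $Y=Y'+vy^T+yv^T$ with $y=Yv$, so that $y\perp v$ and $Y'v=0$. Since $[A,Y]v=(A-\lambda_1(A)I)y$, we have $\|y\|\le C\|Y\|_+/n$.

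Put $\widehat Y=AY'+Y'A$. On $v^\perp$ the matrix $A$ has norm $O(\sqrt n)$, and $[A,Y']$ is the compression of $[A,Y]$ to $v^\perp$. Hence
$$
\|\widehat Y\|_+\le C\sqrt n\,\|Y\|_+,\qquad \operatorname{tr}\widehat Y=2\langle A,Y\rangle=0 .
$$
By (4.1),
$$
|\langle\Delta A+A\Delta,Y'\rangle|=|\langle\Delta,\widehat Y\rangle|\le\|d\|\operatorname{dev}(\widehat Y)\le C\sqrt{n\delta_n}\,\|Y\|_+ .
$$
Because $\|\Delta A\|\prec\sqrt n$, replacing $Y'$ by $Y$ here costs $O_\prec(n^{-1/2})\|Y\|_+$. Next, $\|\Delta A\Delta\|\prec1$. The last term of (4.5) contributes $O_\prec(\sqrt n)\operatorname{dev}(Y)$, since $\operatorname{tr}Y=0$. Altogether $(Z_*,Y)_A\prec\sqrt{n\delta_n}\,\|Y\|_+$, which proves (4.4).

Finally, up to errors $O_\prec(n^{-1/2})$, we have $A/n=pV_1+\tau V_2$ and $Z_*/n=(1-p)V_1-\tau V_2$. The Frobenius Gram matrix of $I/\sqrt n,\ A/n,\ Z_*/n$ is therefore $\operatorname{diag}(1,p,1-p)+O_\prec(n^{-1/2})$.

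If $\mu_0>0$, both this matrix and (4.6) agree with their limits up to a factor $1+O_\prec(n^{-1/2})$ as quadratic forms. Minimizing the Rayleigh quotient gives
$$
n\nu_1=2+\frac{\chi}{1-p}+O_\prec(n^{-1/2}).
$$
If $a_0$ is Bernoulli($p$), then $t=\chi=0$. ∎

Let $\mathcal Q$ be the orthogonal projection onto $\mathcal V$, and let $\bar a=n^{-2}\mathbf 1^TA\mathbf 1=\mu+O_\prec(n^{-1})$. Define
$$
M_\star[Z]=4\bar a\,(Z-\mathcal QZ)+4\mathcal Q(A\odot\mathcal QZ)+[B,[B,Z]]+\sigma Z . \tag{4.7}
$$
This operator differs from $M_{4\bar a}$ by a term of rank at most three. The following theorem is our main result.

**Theorem 4.4.** *Suppose Assumptions 3.1 and 4.1 hold, and let $\omega_n=n^{-1/2000}$. W.o.p., for all $\sigma\ge0$,*
$$
(1-\omega_n)M_\star\preceq H\preceq(1+\omega_n)M_\star .
$$

*Proof.* Write $Z=V+Y$ with $V\in\mathcal V$ and $Y\in\mathcal V^\perp$. Since $[B,V]=0$, Assumption 4.1 gives
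$$
\langle Z,M_\star[Z]\rangle\ge4(V,V)_A+4\bar a\|Y\|^2+\|[B,Y]\|^2\ge4(V,V)_A+c\|Y\|_+^2 .
$$
On the other hand,
$$
\langle Z,(H-M_\star)[Z]\rangle=8(V,Y)_A+4\big((Y,Y)_A-\bar a\|Y\|^2\big).
$$
By (4.2) and (4.4), the modulus of this difference is at most $Cn^{-1/1500}\big((V,V)_A+\|Y\|_+^2\big)$. ∎

On $\mathbb S^n$, the operator $[B,[B,\cdot]]$ has eigenvalues $(\lambda_i-\lambda_j)^2$, $i\le j$, and it vanishes on $\mathcal V$. The eigenvalues of $M_\star-\sigma\,\mathrm{id}$ are therefore
$$
4\nu_1,\ 4\nu_2,\ 4\nu_3;\qquad 4\bar a\ \ (n-3\text{ times});\qquad 4\bar a+(\lambda_i-\lambda_j)^2\ \ (i<j). \tag{4.8}
$$
By the Courant–Fischer theorem, this list determines every eigenvalue of $H$ within a factor $1\pm\omega_n$.

### 4.2 Surjectivity condition

We first consider the differential at a solution. Its surjectivity is immediate for a positive matrix [18, Section 4.2], but Assumption 3.1 permits any fixed proportion of zeros below one.

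**Theorem 4.5.** *Suppose Assumption 3.1 holds, $S\odot S=Q\Lambda Q^T=A$, and $\sigma=0$. The following statements hold w.o.p.*

1. *If $\mu_0>0$, then $\mathrm D\Phi(S,Q)$ is surjective and $\lambda_{\min}(H)=4\min\{\mu_0,x_-\}+O(\omega_n)$.*
2. *If $a$ and $a_0$ are Bernoulli($p$) with $0<p<1$, then $n\lambda_{\min}(H)=8+O(\omega_n)$.*
3. *If $\mu_0=0$, then the kernel of $H$ consists exactly of the multiples of $I$.*

*Proof.* Since $x_-<\mu$, the smallest number in (4.8) is $4\nu_1$. The first two statements follow from Theorem 4.4, (4.3) and Lemma 4.3.

By Theorem 4.4, $H$ and $M_\star$ have the same kernel, namely $\{V\in\mathcal V:(V,V)_A=0\}$. If $\mu_0=0$, this space contains $I$. It has dimension one by (4.3) when $x_->0$, and by (4.6) when $x_-=0$. ∎

**Remark 4.6.** A symmetric matrix $A$ has the *strong spectral property* [1] if $Z=0$ is the only symmetric solution of $A\odot Z=I\odot Z=[A,Z]=0$. Any such $Z$ lies in the kernel of $H$ and has zero diagonal. By Theorem 4.5, the property holds w.o.p. under Assumption 3.1.

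In particular, it holds w.o.p. for the adjacency matrix of $G(n,p)$ with fixed $p\in(0,1)$. In contrast, it fails for every noncomplete regular graph, as $Z=\mathbf 1\mathbf 1^T-I-A$ shows.

### 4.3 Preconditioning technique

We now compare the preconditioner of [18], the best scalar shift and $M_\star$. Put $x_*=\min\{\mu_0,x_-\}$ and $x^*=\max\{\mu_0,x_+\}$. By (4.3), $\nu_1=x_*+O(\delta_n)$ and $\nu_3=x^*+O(\delta_n)$.

**Theorem 4.7.** *Suppose Assumptions 3.1 and 4.1 hold and $\mu_0>0$. W.o.p., the following statements hold for all $\sigma\in[0,1]$.*

1. *For the choice $s=4a_{\max}$ of [18],*
$$
\kappa(M_s^{-1}H)=(1+O(\omega_n))\,\frac{4a_{\max}+\sigma}{4\nu_1+\sigma}.
$$
2. *For $s=4\bar a$, all but at most three eigenvalues of $M_s^{-1}H$ lie in $[1-\omega_n,1+\omega_n]$, and*
$$
\kappa(M_s^{-1}H)=(1+O(\omega_n))\,\frac{4\nu_3+\sigma}{4\nu_1+\sigma}.
$$
*No choice of $s>0$ improves this by more than a factor $1+O(\omega_n)$.*
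3. *All eigenvalues of $M_\star^{-1}H$ lie in $[1-\omega_n,1+\omega_n]$. In exact arithmetic, $k$ CG steps preconditioned by $M_\star$ multiply the $H$-norm of the error by at most $\omega_n^k$.*

*Proof.* By Lemma 4.3, $M_\star$ is positive definite. It commutes with $M_s$, and the eigenvalues of $M_s^{-1}M_\star$ are
$$
\frac{4\nu_k+\sigma}{s+\sigma}\quad(k=1,2,3),\qquad
\frac{4\bar a+\sigma+(\lambda_i-\lambda_j)^2}{s+\sigma+(\lambda_i-\lambda_j)^2}\quad(i\le j), \tag{4.9}
$$
with three of the pairs $i=j$ omitted. By Theorem 4.4, the ordered eigenvalues of $M_s^{-1}H$ agree with these within factors $1\pm\omega_n$. Note that $\nu_1<\bar a<\nu_3\le a_{\max}$.

For $s=4a_{\max}$, all numbers in (4.9) are at most one, and the one containing $\nu_1$ is the smallest. Assumption 4.1 implies $\max|\lambda_i-\lambda_j|\ge cn$, so the largest is $1-O(L/n^2)$. This proves the first statement.

For $s=4\bar a$, the second family in (4.9) consists of ones. The ratio of the extreme members of the first family does not depend on $s$. This proves the second statement.

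The third follows from Theorem 4.4 and the minimizing property of CG, applied with the polynomial $(1-t)^k$. ∎

**Remark 4.8.** To apply $M_\star^{-1}$ to $Z$, apply $M_{4\bar a}^{-1}$ to $Z-\mathcal QZ$ and solve a $3\times3$ system for the component $\mathcal QZ$. At a solution, and in Example 5.2, $v$ is up to sign a column of $Q$. The additional work compared with [18] is then $O(n^2)$, beside the four matrix products that both preconditioners use.

**Remark 4.9.** The upper bound in the first statement extends to a neighborhood of the solution. Assume $x_*>0$ and fix $\eta\in[0,x_*)$. Consider any $(S,Q)$ with
$$
\max_{i,j}|S_{ij}^2-A_{ij}|\le\eta,\qquad \|B-A\|_2\le n^{1/5},\qquad B=Q\Lambda Q^T .
$$
Then $\|[A,Z]\|^2\le2\|[B,Z]\|^2+8n^{2/5}\|Z\|^2$. Since $\mathcal T\succeq(x_*-o(1))\,\mathrm{id}$, Theorem 3.8 gives
$$
\sum S_{ij}^2Z_{ij}^2\ge(x_*-\eta-o(1))\|Z\|^2-2n^{-1/2}\|[B,Z]\|^2 .
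$$
The preconditioner of [18] always dominates the Newton operator, and here its shift is at most $4(a_{\max}+\eta)$. Hence, w.o.p., the preconditioned condition number is at most $(1+o(1))(a_{\max}+\eta)/(x_*-\eta)$ at all these points simultaneously.

## 5 Examples

The numbers below are values of the limit formulas, not results of numerical experiments. All limits are in probability.

**Example 5.1.** In the full-rank random test of [18, Section 5], the prescribed spectrum is that of $\widehat C=(R+R^T)/2$. The entries of $R$ are absolute values of independent standard normal variables. Take $A=B=\widehat C$ and $\sigma=0$. Then
$$
\mu=\mu_0=\sqrt{2/\pi},\qquad \tau^2=\tfrac12(1-2/\pi),\qquad \tau^3\gamma=\tfrac14\sqrt{2/\pi}\,(4/\pi-1).
$$
Formula (3.1) gives $x_-\approx0.4960$ and $x_+\approx1.3997$. Thus $\lambda_{\min}(H)\to4x_-\approx1.984$, whereas plain averaging would predict $4\mu\approx3.192$.

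The tails of $a$ and $a_0$ are $\exp(-(1+o(1))t^2)$ and $\exp(-(\frac12+o(1))t^2)$, so $a_{\max}\sim\sqrt{2\log n}$. For the preconditioner of [18], the condition number is therefore asymptotic to $\sqrt{2\log n}/x_-$.

**Example 5.2.** The starting point of the same test is built from $C_0=(R+R^T)/2$, where $R$ now has independent entries uniform on $[0,1]$. One has $S_0\odot S_0=C_0$, and $Q_0$ diagonalizes $C_0$. We take the eigenvalues of $C_0$ and $\widehat C$ to be sorted in the same order, and number them decreasingly. Put $A=C_0$ and $B=Q_0\Lambda Q_0^T$.

These matrices commute. After centering and scaling, both $C_0$ and $\widehat C$ satisfy (T1). By interlacing, their $i$th eigenvalues, divided by the respective values of $\tau$, differ by $O_\prec(n^{-1/6})$ uniformly for $i\ge2$. In both matrices, the distances from the Perron root to the other eigenvalues are of order $n$. Hence w.o.p.
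$$
|\lambda_i(C_0)-\lambda_j(C_0)|\le K(1+|\lambda_i-\lambda_j|)\qquad\text{for all }i,j,
$$
which gives Assumption 4.1.

Here $\mu=\mu_0=\frac12$, $x_\pm=\frac12\pm24^{-1/2}$ and $a_{\max}\to1$. The condition number of the first preconditioned Newton equation tends to $(4+\sigma)/(4x_-+\sigma)$. This is about $3.380$ for the values $\sigma\le10^{-6}$ used in [18].

**Example 5.3.** Let all entries of $A$, including the diagonal, be Bernoulli($p$) with fixed $p\in(0,1)$. Take $B=A$ and $\sigma=0$. Then $a_{\max}=1$ w.o.p., $\nu_3\to1$ and $\nu_1\sim2/n$. No scalar shift keeps the condition number bounded.

Table 1 collects the resulting condition numbers.

**Table 1.** Preconditioned condition numbers as $n\to\infty$, with constants rounded.

| Example | $s=4a_{\max}$, as in [18] | $s=4\bar a$ | $M_\star$ |
|---|---|---|---|
| 5.1 | $\sim2.85\sqrt{\log n}$ | $2.82$ | $1$ |
| 5.2 | $3.38$ | $2.38$ | $1$ |
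| 5.3 | $\sim n/2$ | $\sim n/2$ | $1$ |

## 6 Concluding remarks

Under Assumptions 3.1 and 4.1, the Newton operator of the SNIEP is equivalent, within a factor $1+o(1)$, to a shifted squared commutator plus a term of rank at most three. The exceptional eigenvalues are governed by the diagonal mean and by two Gauss nodes of the off-diagonal law. This settles the surjectivity condition at the random solution. When the diagonal mean is positive, it also gives the asymptotic condition number for the existing preconditioner and an asymptotically exact replacement.

Two limitations remain. First, our exponents have not been optimized, and the error bounds give no information at practical values of $n$. Second, the SNIEP has many solutions, and the method of [18] need not converge to the matrix that generated the spectrum. The value $4.07$ in [18] was measured at a final iterate, and our theorems do not cover it. An analysis of the whole iteration would require control of the dependence between entries that the Newton steps create.

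## References

[1] W. Barrett, S. Fallat, H. T. Hall, L. Hogben, J. C.-H. Lin, and B. L. Shader, Generalizations of the strong Arnold property and the minimum number of distinct eigenvalues of a graph, *Electron. J. Combin.*, 24 (2017), P2.40.

[2] P. Bourgade and H.-T. Yau, The eigenvector moment flow and local quantum unique ergodicity, *Comm. Math. Phys.*, 350 (2017).

[3] T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, *Geom. Funct. Anal.*, 34 (2024); arXiv:2201.05142.

[4] T. F. Chan, An optimal circulant preconditioner for Toeplitz systems, *SIAM J. Sci. Statist. Comput.*, 9 (1988).

[5] M. T. Chu and K. R. Driessel, Constructing symmetric nonnegative matrices with prescribed eigenvalues by differential equations, *SIAM J. Math. Anal.*, 22 (1991).

[6] G. Cipolloni, L. Erdős, and D. Schröder, Eigenstate thermalization hypothesis for Wigner matrices, *Comm. Math. Phys.*, 388 (2021).

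[7] L. Erdős, H.-T. Yau, and J. Yin, Rigidity of eigenvalues of generalized Wigner matrices, *Adv. Math.*, 229 (2012); arXiv:1007.4652.

[8] Z. Fan, C. Mao, Y. Wu, and J. Xu, Spectral graph matching and regularized quadratic relaxations I, *Found. Comput. Math.*, 23 (2023).

[9] G. H. Golub and J. H. Welsch, Calculation of Gauss quadrature rules, *Math. Comp.*, 23 (1969).

[10] U. Haagerup and S. Thorbjørnsen, A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, *Ann. of Math.*, 162 (2005).

[11] D. Huang and J. A. Tropp, Nonlinear matrix concentration via semigroup methods, *Electron. J. Probab.*, 26 (2021); arXiv:2006.16562.

[12] C. R. Johnson, C. Marijuán, P. Paparella, and M. Pisonero, The NIEP, arXiv:1703.10992.

[13] R. A. Nicolaides, Deflation of conjugate gradients with applications to boundary value problems, *SIAM J. Numer. Anal.*, 24 (1987).

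[14] R. Orsi, Numerical methods for solving inverse eigenvalue problems for nonnegative matrices, *SIAM J. Matrix Anal. Appl.*, 28 (2006).

[15] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.*, 12 (2012).

[16] P. Whittle, Bounds for the moments of linear and quadratic forms in independent variables, *Theory Probab. Appl.*, 5 (1960).

[17] Z. Zhao, Z.-J. Bai, and X.-Q. Jin, A Riemannian inexact Newton-CG method for constructing a nonnegative matrix with prescribed realizable spectrum, *Numer. Math.*, 140 (2018).

[18] Z. Zhao, T.-T. Yao, Z.-J. Bai, and X.-Q. Jin, A Riemannian inexact Newton dogleg method for constructing a symmetric nonnegative matrix with prescribed spectrum, arXiv:2110.15749.
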